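# Which Activation Functions Are Analog?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which activation functions make neural networks of constant size stronger than threshold networks of constant size on Boolean inputs. Among functions with one-sided limits, including all continuous and all monotone functions, they are exactly those that are not piecewise linear. For each of them, two gates compute an $n$-bit function requiring $\frac1{10}\log n-2$ threshold gates. No smoothness is needed, and the order $\log n$ is best possible.

Thus the advantage of analog gates is either bounded or at least logarithmic. We also show that there is no further gap in the polynomial range.

## 1 Introduction.

A gate that outputs a real number can save gates even when the network computes a Boolean function. We investigate which property of the activation function is responsible. We use the model of (DasGupta and Schnitger 1996). Logarithms are to base 2.

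**Definition 1.1** *Let $\gamma:\mathbb R\to\mathbb R$.*

**(a)** *A $\gamma$-net is an acyclic network with inputs $x\in\{0,1\}^n$ and one sink. Each gate forms an affine function of its predecessors. The sink outputs this value, and all other gates apply $\gamma$ to it. The size is the number of gates, not counting inputs.*

**(b)** *The net computes $F:\{0,1\}^n\to\{0,1\}$ with separation $\varepsilon>0$ if, for some $\theta$, its output is at least $\theta+\varepsilon$ on $F^{-1}(1)$ and at most $\theta-\varepsilon$ on $F^{-1}(0)$.*

**(c)** *In a threshold network every gate, including the sink, outputs 1 if its affine function is nonnegative and 0 otherwise.*

**(d)** *$T_\gamma(s,n)$ is the least $t$ such that every $n$-bit function computed by a $\gamma$-net of size at most $s$, with any positive separation, has a threshold network of size at most $t$.*

A separation from threshold networks of depth two was found in (Maass *et al.* 1991). In (DasGupta and Schnitger 1996) the depth restriction is removed. Their "unary squaring" function shows that $T_\gamma(2,n)=\Omega(\log n)$ whenever $\gamma$ has the *Q-property*, i.e., $\gamma$ is three times continuously differentiable near a point where $\gamma''\ne0$. Later separations (Koiran 1996; Li *et al.* 2026) concern particular activation functions and nets of growing size. For instance, Li *et al.* compute the inner product modulo 2 with $O(\sqrt{n\log n})$ sigmoid gates.

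The Q-property serves to extract a square from a Taylor expansion. That is impossible for the Cantor function, a nowhere differentiable function, or a polygon with infinitely many corners. This suggests the following question, which we have not seen raised before.

- For which $\gamma$ is $T_\gamma(s,n)$ unbounded for some constant $s$, and how slowly can it then grow?

Call $\gamma$ *regulated* if it has finite left and right limits at every point. Call it *piecewise linear* if $\mathbb R$ can be partitioned into finitely many intervals, possibly single points, on each of which $\gamma$ is affine. Jumps are allowed.

**Theorem 1.1** *Let $\gamma$ be regulated.*

**(a)** *If $\gamma$ is piecewise linear, then $T_\gamma(s,n)=O(1)$ for every fixed $s$.*

**(b)** *Otherwise $T_\gamma(2,n)\ge\frac1{10}\log n-2$ for all $n$.*

**(c)** *For the triangle wave $\gamma(u)=\mathrm{dist}(u,2\mathbb Z)$ we have $T_\gamma(s,n)=\Theta(\log n)$ for every fixed $s\ge2$.*

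Part (b) is the main result. Its constants do not depend on $\gamma$. In particular, no regulated function has an advantage of order $\log\log n$, however sparsely its corners are placed. Part (a) is essentially known; see (Maass 1997; Pan and Srikumar 2016) for simulations of piecewise linear gates.

Above $\log n$ the picture changes. For example, each of $\log n\log\log n$, $\sqrt n$ and $n^{10}$ is the best upper bound for some activation function.

**Theorem 1.2** *Let $f$ be nondecreasing with $f(n)\ge1+\log n$ and $f(2n)=O(f(n))$. There is a Lipschitz function $\gamma:\mathbb R\to[0,1]$ such that $T_\gamma(s,n)=O(f(n))$ for every fixed $s$, and $T_\gamma(2,n)\ge f(n)-3$ for infinitely many $n$.*

Specially designed activation functions are known to be extremely powerful (Sontag 1992). The difficulty in Theorem 1.2 is to keep $\gamma$ weak for *all* choices of weights.

For Theorem 1.1(b) we find many points in the plane such that the segment between any two of them leaves a region defined by $\gamma$. Such "mutually invisible" points are a familiar obstruction in convexity (Matoušek and Valtr 1999) and in mixed-integer programming (Lubin *et al.* 2022). To encode them with few bits we need more: each segment must leave the region at a division point with *small denominator*, bounded independently of $\gamma$. We then treat the threshold gates one at a time, in the tradition of (Wegener 1991; DasGupta and Schnitger 1996).

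Section 2 contains the upper bounds of Theorem 1.1 and section 3 the lower bound. Theorem 1.2 is proved in section 4. Section 5 deals with polynomial weights and constant separation.

## 2 Simulating $\gamma$-nets by Threshold Networks

Let $g\ge1$ be nondecreasing with $g(2n)=O(g(n))$. We say that $\gamma$ has *cost $g$* if there is a constant $p$ with the following property. For every $n$ and every affine $u:\mathbb R^n\to\mathbb R$, there are affine functions $L_1,\dots,L_p$ and a threshold network of size $O(g(n))$ with several outputs. The outputs are $y=(y_1,\dots,y_m)$, where $m=O(n)$, and $z_1,\dots,z_p$. On each $x\in\{0,1\}^n$ exactly one $z_j$ equals 1, and for this $j$,
$$\gamma(u(x))=L_j(x,y).$$
The implied constants must not depend on $u$.

**Proposition 2.1** *If $\gamma$ has cost $g$, then $T_\gamma(s,n)=O(g(n))$ for every fixed $s$.*

**Proof.** We process the $\gamma$-net in topological order. We maintain a threshold network of size $O(g(n))$, a list $w$ of $O(n)$ of its inputs and gates, and a bounded number of *case gates*. Exactly one case gate fires on each input. In each case, the outputs of the processed $\gamma$-gates are given by affine functions of $w$. Initially $w=x$ and there is one case.

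In each case the argument of the next $\gamma$-gate is affine in $w$. For each case we attach the network provided by the assumption, with $w$ as its input, and append its $y$-outputs to $w$. The new case gates are the conjunctions of an old case gate with a $z$-output of the network attached for it. The number of cases and the length of $w$ grow by constant factors, and $O(g(n))$ gates are added.

At the sink we perform one comparison per case and select the answer of the case that fires. ♠

**Proof of the upper bounds in Theorem 1.1.** A piecewise linear function has cost 1: let $z_j$ test whether $u(x)$ lies in the $j$th interval.

For the triangle wave, reduce all coefficients of $u$ modulo 2, so that $0\le u(x)<2n+2$. The binary digits of $b=\lfloor u(x)/2\rfloor$ can be computed with one gate each, starting with the most significant. Then $\gamma(u(x))$ equals $u(x)-2b$ if this number is below 1, and $2-u(x)+2b$ otherwise. Hence the cost is $1+\log n$. ♠

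## 3 A Lower Bound for All Other Activation Functions

A *linear decision tree* branches on tests $\sum_a w_ax_a\ge t$ with real coefficients. A threshold network with $d$ gates gives such a tree of depth $d$, by evaluating the gates in order. It therefore suffices to prove the following.

**Theorem 3.1** *Let $\gamma$ be regulated and not piecewise linear. For every $n$, some $\gamma$-net with two gates computes an $n$-bit function whose linear decision trees have depth at least $\frac1{10}\log n-2$.*

Let $k,q\ge2$, and divide $k^2q$ variables into $k$ groups of $kq$ variables. An input with exactly $q$ ones is *pure* if all its ones lie in one group. It is *$(i,j,r)$-mixed* if $r$ of them lie in group $i$ and $q-r$ in group $j$.

**Proposition 3.1** *Suppose that a linear decision tree accepts all pure inputs, and that for all $i<j$ there is an $r$ with $0<r<q$ such that it rejects all $(i,j,r)$-mixed inputs. Then its depth is at least $\log k-1$.*

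For $q=2$ the argument below is the splitting of a threshold graph into a clique and an independent set (Chvátal and Hammer 1977), iterated as in (Adenwalla *et al.* 2025).

**Proof.** We walk down the tree, maintaining a set $S$ of variables such that every input with exactly $q$ ones, all in $S$, reaches the current node. Initially $S$ contains all variables.

At a test $\sum_a w_ax_a\ge t$, split $S$ into $\{a\in S:w_a\ge t/q\}$ and $\{a\in S:w_a<t/q\}$. Any $q$ ones in the first part pass the test, and any $q$ ones in the second part fail it. We keep the larger part.

If the depth is less than $\log k-1$, we reach a leaf with $|S|>2kq$. The groups having fewer than $q$ variables in $S$ contribute fewer than $kq$ variables altogether, and any single group contributes at most $kq$. So two groups each have at least $q$ variables in $S$. An accepted pure input and a rejected mixed input then reach the same leaf, which is impossible. ♠

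A *$\gamma$-region* is a set
$$\{(u,v)\in\mathbb R^2:\ \pm(\gamma(u+\eta)-v)\ge\theta\}$$
with a fixed sign and constants $\eta,\theta$. Points $P_1,\dots,P_k\in Z\subseteq\mathbb R^2$ are *$q$-invisible in $Z$* if for all $i<j$ there is an integer $r$ with $0<r<q$ and
$$\tfrac rqP_i+\left(1-\tfrac rq\right)P_j\notin Z .$$

**Proposition 3.2** *Suppose that the intersection $Z=Z_1\cap Z_2$ of two $\gamma$-regions contains $k$ points that are $q$-invisible in $Z$. Then some $\gamma$-net with two gates and $k^2q$ inputs computes a function whose linear decision trees have depth at least $(\log k-1)/2$.*

**Proof.** Let $i(a)$ be the group of variable $a$, and set
$$P(x)=(u(x),v(x))=\frac1q\sum_a x_aP_{i(a)} .\tag{1}$$
For $b=1,2$ let $F_b(x)=1$ if and only if $P(x)\in Z_b$. Two gates compute $\pm(\gamma(u(x)+\eta)-v(x))$. Since there are finitely many inputs, they compute $F_b$ with positive separation.

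A pure input is mapped to one of the $P_i$, and an $(i,j,r)$-mixed input to $\frac rqP_i+(1-\frac rq)P_j$. Hence Proposition 3.1 applies to $F_1\wedge F_2$. This function can be evaluated by running a tree for $F_1$ and then a tree for $F_2$, so one of the two trees has at least half the required depth. ♠

It remains to find the points. Midpoints alone do not suffice: among any three points on the graph of $\lfloor u\rfloor$, two have their midpoint on the graph.

**Proposition 3.3** *Let $\gamma$ be regulated and not piecewise linear, and let $k\ge2$. For some $q\le10k^3$, some intersection of two $\gamma$-regions contains $k$ points that are $q$-invisible in it.*

**Proof.** In all cases the points will have the form $P_i=(u_i,\gamma(u_i))$.

**Case 1.** $\gamma$ has infinitely many discontinuities.

After reflecting one or both coordinates if necessary, the jump
$$J(u)=\lim_{\eta\downarrow0}\gamma(u+\eta)-\gamma(u)$$
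is positive for infinitely many $u$. Since one-sided limits exist everywhere, the set $\{u:J(u)>\delta\}$ has no accumulation point for any $\delta>0$. In particular $J$ takes only countably many positive values.

Choose $\delta>0$, not a value of $J$, such that $D=\{u:J(u)>\delta\}$ has at least $k$ elements. Let $u_1<\dots<u_k$ be *consecutive* elements of $D$, and put $q=k$.

For $i<j$, the $k-1$ points $\frac rqu_i+(1-\frac rq)u_j$ with $0<r<q$ lie in $(u_1,u_k)$. This interval contains only $k-2$ elements of $D$. So one of these points, call it $m_{ij}$, satisfies $J(m_{ij})<\delta$.

Choose $\eta>0$ so small that $\gamma(u+\eta)-\gamma(u)$ is greater than $\delta$ at every $u_i$ and less than $\delta$ at every $m_{ij}$. Then
$$Z=\{(u,v):\ \gamma(u)\le v\le\gamma(u+\eta)-\delta\}$$
contains every $P_i$, but no point with first coordinate $m_{ij}$. This settles Case 1.

From now on $\gamma$ has finitely many discontinuities. Hence there is an open interval $I$, possibly unbounded, on which $\gamma$ is continuous but not piecewise linear. We let $Z$ be the graph of $\gamma$, which is the intersection of the regions $\gamma(u)\ge v$ and $\gamma(u)\le v$.

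Let $U$ be the set of points of $I$ near which $\gamma$ agrees with an affine function, and let $\mathcal L$ be the set of these affine functions.

**Case 2.** $U$ is not dense in $I$, or infinitely many slopes occur in $\mathcal L$.

Suppose that $A,B\subseteq I$ are nonempty open intervals and that
$$\gamma\left(\frac{u+u'}2\right)=\frac{\gamma(u)+\gamma(u')}2\tag{2}$$
for all $(u,u')\in A\times B$. Comparing the pairs $(u+h,u')$ and $(u,u'+h)$ for small $h$ gives
$$\gamma(u+h)-\gamma(u)=\gamma(u'+h)-\gamma(u').$$
So these increments do not depend on the base point. Since $\gamma$ is continuous, it is affine on $A$ and on $B$, with equal slopes.

Now choose open intervals $A_1,\dots,A_k\subseteq I$ such that either all of them avoid $U$, or $\gamma$ is affine on them with distinct slopes. Either property passes to subintervals, and either one prevents (2) from holding throughout $A_i\times A_j$.

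For each pair $i<j$ in turn, pick a point of $A_i\times A_j$ violating (2). By continuity we can shrink $A_i$ and $A_j$ so that (2) fails on their whole product. In the end any choice of $u_i\in A_i$ gives $2$-invisible points.

**Case 3.** $U$ is dense in $I$, and finitely many slopes occur in $\mathcal L$.

First, $\mathcal L$ is infinite. Otherwise, by density and continuity, the graph over $I$ would lie in a finite union of lines. A continuous function can change from one of these lines to another only where they cross, so $\gamma$ would be piecewise linear on $I$.

Consequently infinitely many members of $\mathcal L$ have the same slope $c$. The function $\varphi(u)=\gamma(u)-cu$ then has plateaus at infinitely many heights. Fix a compact interval $K\subset I$ such that at least $k$ of the level sets
$$E_h=\{u\in K:\varphi(u)=h\}$$
have positive Lebesgue measure $\mu(h)$. Choose $\tau>0$ such that $\mu(h)\ge\tau$ for at least $k$ heights, and define
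$$B_t=\{h:\ \mu(h)\ge\tau k^{-2t}\},\qquad t=0,1,2,\dots$$
The level sets are disjoint, so $k\le|B_t|\le\mathrm{length}(K)\,k^{2t}/\tau$. Hence there is a $t$ with
$$|B_{t+1}|\le2k^2|B_t|.$$

The set $B_t$ contains $\lfloor|B_t|/k\rfloor\ge|B_t|/(2k)$ disjoint runs of $k$ consecutive elements, and these runs span disjoint intervals. Therefore some run $h_1<\dots<h_k$ satisfies
$$|B_{t+1}\cap[h_1,h_k]|\le4k^3 .$$

Put $q=10k^3$. For $i<j$, the values $\lambda=r/q$ with $q/2\le r<q$ give $5k^3$ distinct heights $\lambda h_i+(1-\lambda)h_j$ in $[h_1,h_k]$. Fix such a value $\lambda_{ij}$ whose height $h_{ij}$ is not in $B_{t+1}$.

Choose the $u_i$ independently, with $u_i$ uniform in $E_{h_i}$, and put $m_{ij}=\lambda_{ij}u_i+(1-\lambda_{ij})u_j\in K$. Conditioned on $u_j$, this point has probability density at most $2/\mu(h_i)$, because $\lambda_{ij}\ge1/2$. Thus
$$\Pr[\varphi(m_{ij})=h_{ij}]\le\frac{2\mu(h_{ij})}{\mu(h_i)}<\frac2{k^2}.$$
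There are fewer than $k^2/2$ pairs, so for some choice of the $u_i$ none of these events occurs. For this choice
$$\gamma(m_{ij})\ne\lambda_{ij}\gamma(u_i)+(1-\lambda_{ij})\gamma(u_j)\qquad\text{for all }i<j,$$
and the points are $q$-invisible. ♠

**Proof of Theorem 3.1.** For $n<320$ the bound is negative. Otherwise put $k=\lfloor(n/10)^{1/5}\rfloor\ge2$. Propositions 3.2 and 3.3 yield a net with at most $10k^5\le n$ inputs, to which we add dummy inputs. The required depth is at least $(\log k-1)/2\ge\frac1{10}\log n-2$. This also completes the proof of Theorem 1.1. ♠

**Remark 3.1 (a)** *A net with $s$ gates of a fixed piecewise linear activation function has a linear decision tree of depth $O(s)$. So the functions of Theorem 3.1 also require $\Omega(\log n)$ ReLU gates.*

**(b)** *Some regularity assumption is necessary. Let $\gamma$ be the indicator function of $\mathbb Q$. On Boolean inputs the condition $u(x)\in\mathbb Q$ is a system of rational linear equations, as one sees in the $\mathbb Q$-vector space $\mathbb R/\mathbb Q$. On the finite cube, a generic linear combination of these equations has the same solutions. Hence $\gamma$ has cost 1, although it is not piecewise linear.*

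## 4 There Is No Second Gap

We prove Theorem 1.2. The idea is to build hard finite sets that look like linearly independent vectors to any net with few inputs, and to encode their points as spikes of $\gamma$.

Let $V$ be the space of finitely supported real sequences. For $P\subseteq V$, let $c_P(n)$ be the maximum, over affine maps $A:\mathbb R^n\to V$, of the number of threshold gates needed to decide $A(x)\in P$ for $x\in\{0,1\}^n$.

As in Remark 3.1(b), membership of $A(x)$ in an affine subspace is equivalent on the cube to a single equation $L(x)=0$. It is decided by the two gates $L\ge0$ and $L\le0$ and a third gate combining them. At least one of the first two gates always fires, so the third can also form the disjunction with another given gate. Thus
$$c_\emptyset(n)=1,\qquad c_{P\cup\{p\}}(n)\le c_P(n)+3.\tag{3}$$

The next observation adapts the familiar binary search for Hamming distance one with equality tests (see Hambardzumyan *et al.* 2023).

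**Proposition 4.1** *If $P=\{p_1,\dots,p_m\}$ is linearly independent, then $c_P(n)=O(1+\log m)$.*

**Proof.** Test that $A(x)$ lies in the affine hull of $P$. If it does, then $A(x)=\sum_i\lambda_ip_i$ uniquely, with $\sum_i\lambda_i=1$. For each bit position, test that $A(x)$ lies in the span of the $p_i$ whose index has a 0 there, or in the span of those whose index has a 1 there. All tests succeed exactly when a single $\lambda_i$ is nonzero. ♠

**Proposition 4.2** *For every integer $r\ge1$ there is a finite set $P$ of 0/1-vectors such that*

**(a)** *every set of at most $r+1$ points of $P$ is linearly independent,*

**(b)** *$c_P(n)\le f(n)+3$ for all $n\ge r$, and*

**(c)** *$c_P(n)>f(n)$ for some $n\ge r$.*

**Proof.** Let $Q\subseteq\{0,1\}^d$ be maximal with property (a). Then every point of the cube lies in the span of at most $r$ points of $Q$. Each such span contains at most $2^r$ points of the cube, so $(|Q|+1)^r2^r\ge2^d$. Thus $|Q|$ grows exponentially with $d$.

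There are at most $2^{m^2}$ threshold functions of $m\ge2$ variables (Muroga 1971). So networks with at most $s$ gates compute at most $2^{s(d+s)^2}$ functions of $d$ variables. The assumptions on $f$ make it polynomially bounded. For large $d\ge r$, one of the $2^{|Q|}$ subsets $Q'\subseteq Q$ therefore has $c_{Q'}(d)>f(d)$.

Start with the empty set, which fails (c), and insert the points of $Q'$ one at a time. Stop as soon as (c) holds. Then (b) follows from (3). ♠

**Proof of Theorem 1.2.** Put $r_1=1$. Given $r_t$, let $P_t$ be the set of Proposition 4.2 for $r=r_t$, and choose $r_{t+1}>r_t$ with
$$\log r_{t+1}\ge|P_1|+\dots+|P_t|.$$
Place $P_1,P_2,\dots$ in consecutive disjoint blocks of coordinates of $V$, and let $P$ be their union.

Put $H_t=(r_{t+1}+1)!$. Choose reals $M_1,M_2,\dots$, linearly independent over $\mathbb Q$, such that
$$M_i\ge(H_t+1)(1+M_1+\dots+M_{i-1})$$
whenever coordinate $i$ lies in block $t$. The linear map $\iota(z)=\sum_iM_iz_i$ is injective on rational vectors. Moreover, let $z\ne0$ be an integer vector supported in the blocks $t,t+1,\dots$ By considering its last nonzero coordinate we obtain
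$$\max_i|z_i|\le H_t\quad\Longrightarrow\quad|\iota(z)|>H_t.\tag{4}$$
In particular, the numbers $\iota(p)$ for $p\in P$ are more than 2 apart. Define
$$\gamma(u)=\sum_{p\in P}\max\{0,\,1-|u-\iota(p)|\}.$$
The spikes have disjoint supports, so $\gamma$ is 1-Lipschitz with values in $[0,1]$.

**The lower bound.** For each $t$ there are $n\ge r_t$ and an affine map $A$ such that $X=\{x\in\{0,1\}^n:A(x)\in P_t\}$ requires more than $f(n)$ gates. If a Boolean $x$ lies in the affine hull of $X$, then $A(x)$ is a rational vector supported in block $t$. For such $x$, injectivity of $\iota$ on rational vectors gives
$$x\in X\iff\gamma(\iota(A(x)))\ge1 .$$
The condition on the right is computed by a $\gamma$-net with two gates. Conjoining it with membership in the affine hull costs three more threshold gates. Hence $T_\gamma(2,n)\ge f(n)-3$.

**The upper bound.** By Proposition 2.1 it suffices to show that $\gamma$ has cost $f$. Fix $n$ and the index $t$ with $r_t\le n<r_{t+1}$. Call the points of $P_1,\dots,P_{t-1}$ *early*. There are at most $\log n$ of them. Let $P^*=P_t\cup P_{t+1}\cup\cdots$.

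We first claim that
$$c_{P^*}(n)=O(f(n)).\tag{5}$$
The image of an affine map on $\mathbb R^n$ spans a space $W$ of dimension at most $n+1$. For $t'>t$, any $n+2$ or fewer points of $P_{t'}$ are independent, so $W\cap P_{t'}$ is independent. The blocks are disjoint, so the union of the sets $W\cap P_{t'}$ over $t'>t$ is also independent and has at most $n+1$ elements. Proposition 4.1 handles this union, and Proposition 4.2(b) handles $P_t$. This proves (5).

Now let $u$ be an affine function on $\mathbb R^n$. Let $X$ be the set of Boolean $x$ with $|u(x)-\iota(p(x))|<1$ for some $p(x)\in P^*$, which is then unique. If $X$ is empty it needs no gates, so assume otherwise. Choose an affine basis $x_0,\dots,x_m\in X$ of the affine hull of $X$, and an affine map $A:\mathbb R^n\to V$ with $A(x_j)=p(x_j)$ for all $j$.

We claim that $A(x)=p(x)$ for every $x\in X$. Cramer's rule gives integers $c\ne0$ and $c_0,\dots,c_m$, each of absolute value at most $(n+1)!$, with
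$$c\cdot(1,x)=\sum_jc_j\cdot(1,x_j).$$
Their absolute values sum to at most $(n+2)!\le H_t$. So the entries of the integer vector $z=c\,p(x)-\sum_jc_jp(x_j)$ are bounded by $H_t$. Since $c\,u(x)=\sum_jc_ju(x_j)$, we also have $|\iota(z)|\le H_t$. By (4), $z=0$, and the claim follows.

With the affine function $\rho=u-\iota\circ A$ we therefore have
$$X=\{x\in\{0,1\}^n:\ A(x)\in P^*\text{ and }|\rho(x)|<1\}.$$
By (5), $O(f(n))$ gates decide membership in $X$. For each early point $p$, three more gates compute the indicator $y_p$ of $|u(x)-\iota(p)|<1$. Finally,
$$\gamma(u(x))=\begin{cases}1-|\rho(x)|&\text{if }x\in X,\\[2pt] 1-\bigl|u(x)-\sum_{p\text{ early}}\iota(p)\,y_p\bigr|&\text{if some }y_p=1,\\[2pt] 0&\text{otherwise.}\end{cases}$$
Resolving the absolute values gives five affine expressions in $(x,y)$, and a constant number of further gates selects the right one. Thus $\gamma$ has cost $f$. ♠

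## 5 Polynomial Weights and Constant Separation

The nets for unary squaring have polynomial weights and constant separation. We show that these features do not require smoothness either. Let $N_\gamma(\varepsilon)$ be the least number of intervals into which $[0,1]$ can be cut so that, on each of them, $\gamma$ is within $\varepsilon$ of an affine function. By rescaling, any other fixed compact interval may be used in place of $[0,1]$.

**Theorem 5.1** *Assume that $|\gamma(u)-\gamma(u')|\le\Lambda|u-u'|^\alpha$ on $[0,1]$, where $\Lambda\ge1$ and $0<\alpha\le1$. For an integer $q\ge2$ put $\varepsilon=8\Lambda q^{-\alpha}$. Some $\gamma$-net with two gates, $q^3$ inputs, weights and thresholds polynomial in $q$, and separation 1 computes a function requiring at least $(\log N_\gamma(\varepsilon)-1)/2$ threshold gates.*

**Proof.** Let $e(a,b)$ be the least uniform error of an affine approximation to $\gamma$ on $[a,b]$. It is continuous, and it does not decrease when the interval is enlarged. Put $u_1=0$, and let $u_{i+1}$ be the largest $u\le1$ with $e(u_i,u)\le\varepsilon$. If $u_{i+1}<1$, then $e(u_i,u_{i+1})=\varepsilon$ and hence $u_{i+1}-u_i\ge1/q$. So the terms below 1 form a sequence $u_1<\dots<u_k$ with $N_\gamma(\varepsilon)\le k\le q$. We may assume $k\ge2$.

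Put $P_i=(u_i,\gamma(u_i))$ and $\Delta(u,v)=\gamma(u)-v$. For $i<j$ we have $e(u_i,u_j)\ge\varepsilon$, so
$$|\Delta(\lambda P_i+(1-\lambda)P_j)|\ge\varepsilon$$
for some $\lambda\in[0,1]$. Rounding $\lambda$ to a multiple of $1/q$ changes $\Delta$ by at most $2\Lambda q^{-\alpha}=\varepsilon/4$. Next round both coordinates of every $P_i$ down to multiples of $1/q$. At any convex combination this changes $\Delta$ by at most $\Lambda q^{-\alpha}+1/q\le\varepsilon/4$.

Now $|\Delta|\le\varepsilon/4$ at the rounded points, while $|\Delta|\ge\varepsilon/2$ at a division point of every pair. So the rounded points are $q$-invisible in
$$\{\Delta\ge-\theta\}\cap\{-\Delta\ge-\theta\}$$
for every $\theta\in(\varepsilon/4,\varepsilon/2)$.

Apply the construction of Proposition 3.2, which uses $k^2q\le q^3$ inputs. The coordinates of the point $P(x)$ in (1) are multiples of $q^{-2}$ of magnitude $O(q^2)$. Hence $|\Delta(P(x))|$ takes $O(q^8)$ values on the whole cube. We choose $\theta$ at distance $\Omega(\varepsilon q^{-8})=\Omega(q^{-9})$ from all of them. Multiplying the weights and the threshold of the sink by $O(q^9)$ gives separation 1. ♠

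**Remark 5.1 (a)** *Theorem 5.1 gives $\Omega(\log n)$ whenever $N_\gamma(\varepsilon)=\Omega(\varepsilon^{-c})$ for some $c>0$. The Q-property implies this with $c=1/2$ on a suitable interval. The Cantor function lacks the Q-property, but it is Hölder continuous and satisfies the condition with $c=1$. Indeed, it contains $2^j$ disjoint copies of itself of height $2^{-j}$, and each copy needs a cut once $\varepsilon$ is below a fixed multiple of $2^{-j}$.*

**(b)** *Theorem 1.1(b) cannot hold in full generality with polynomial weights and constant separation. Let $\gamma$ be a sum of tents with slopes $\pm1$, disjoint supports in $[0,1]$, and heights $h_1>h_2>\cdots>0$. In a net with two gates, weights at most $W$ and separation 1, deleting all tents of height at most $1/(2W)$ does not change the computed function. Hence $O(1+|\{i:h_i>1/(2W)\}|)$ threshold gates suffice. This bound grows as slowly as we wish if the heights decrease fast enough.*
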